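# A Short Determination of the Optimizers for Sub-Sums under a Sum and a Convex Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a continuous strictly convex function $g$, Kovačec, Merikoski, Pikhurko and Virtanen found where $x_k+\dots+x_l$ is largest and smallest among the tuples $M\ge x_1\ge\dots\ge x_n\ge m$ with prescribed values of $\sum x_i$ and $\sum g(x_i)$. We give a short, self-contained proof of their result, based on chord slopes and the intermediate value theorem. The bounds $m,M$ may be infinite, and $g$ need not be differentiable. In the hardest case, that of minimizing $x_1+\dots+x_l$ with $l<n$, all minimizers lie in a list of at most $2n$ points which does not depend on $l$.

**MSC:** 90C25, 26D15, 15A42.

**Keywords:** Optimization, majorization, eigenvalue estimation.

## 0. Introduction

Fix an integer $n\ge1$, reals $a,b$, and bounds $-\infty\le m\le M\le+\infty$. Let $g:[m,M]\cap\mathbb R\to\,]-\infty,+\infty]$ be continuous and convex, and strictly convex where it is finite. Put $S^{kl}(\mathbf x)=x_k+\dots+x_l$ and $G(\mathbf x)=g(x_1)+\dots+g(x_n)$, and consider

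$$P=\{\mathbf x\in\mathbb R^n: M\ge x_1\ge\dots\ge x_n\ge m,\ S^{1n}(\mathbf x)=a\},$$
$$X=X(m,M,a,b;n;g)=\{\mathbf x\in P: G(\mathbf x)=b\}.$$

We assume throughout that $X\neq\emptyset$. The subsets of $X$ on which $S^{kl}$ is largest and smallest are written $\operatorname{maximizer}(S^{kl})$ and $\operatorname{minimizer}(S^{kl})$.

Kovačec, Merikoski, Pikhurko and Virtanen determined these sets for differentiable $g$ in [KMPV, Theorems 8 and 9], and indicated that differentiability should be dispensable. Their proof moves three groups of entries at a time along a curve inside $X$. This requires the topology of the level sets of $G$, a sign analysis of derivatives, a lemma with six cases, and a planar argument in barycentric coordinates. The purpose of this note is to do without these by moving along straight lines in $P$. We show that a point is not optimal by exhibiting a segment along which the objective is better and $G$ passes through the value $b$.

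The result of [KMPV] contains the eigenvalue bounds of Wolkowicz and Styan [WS]. Bianchi and Torriero [BT] bound individual entries by means of elements extremal for majorization. Virtanen's thesis [V] also approaches related problems through majorization; I have not been able to compare its full text with this note. I know of no proof of the complete result other than that in [KMPV].

The tools used here are classical. Lemma 2 is the single-crossing case of the Hardy–Littlewood–Pólya–Karamata inequality; see [KN], [MO]. Averaging over blocks is a familiar device for such bounds. Claim 1 in the proof of Theorem 6 adapts the observation of Hillestad and Jacobsen [HJ] that a linear program with one reverse convex constraint has an optimum on an edge. The sets $U,V,W$ and the use of descents come from [KMPV]. No result of these works is assumed.

Section 1 contains three lemmas, and section 2 the main theorems. Theorem 4 below is Theorem 8 of [KMPV], and Theorems 5 and 6 together give their Theorem 9, with a simpler algorithm in its last part. Section 3 illustrates the results on eigenvalues, and section 4 compares the two sets of statements.

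## 1. Notation and Three Lemmas

We write $c\mathbf 1_r$ for $r$ consecutive entries equal to $c$. For $r=0$ this block is empty, even if $c$ is infinite. Empty sums are $0$, and "decreasing" is meant in the weak sense.

For $\mathbf x,\mathbf x'\in P$, call $\mathbf x'$ a *spread* of $\mathbf x$ if there is a position $j$ such that $x_i'\ge x_i$ for $i<j$ and $x_i'\le x_i$ for $i>j$. Nothing is required at $j$ itself.

**Lemma 1.** $X$ is compact.

*Proof.* It is closed because $G$ is continuous. If $m$ or $M$ is finite, then $P$ is bounded. Otherwise $g$ is finite on an open interval. Subtract from $g$ the affine function that agrees with it at two points of this interval. The difference $\hat g$ is convex, vanishes at the two points, and is negative between them. Hence it is bounded below and tends to $+\infty$ at $\pm\infty$. As $\sum\hat g(x_i)$ is constant on $X$, the set $X$ is bounded. ∎

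**Lemma 2.** If $G(\mathbf x)<\infty$ and $\mathbf x'\ne\mathbf x$ is a spread of $\mathbf x$, then $G(\mathbf x')>G(\mathbf x)$. In particular, no point of $X$ is a spread of a different point of $X$.

*Proof.* We may assume $G(\mathbf x')<\infty$. For each $i$ with $x_i'\ne x_i$, let $\sigma_i$ be the slope of the chord of $g$ between $x_i$ and $x_i'$. If entry $i$ rises and entry $j$ falls, then $i<j$, so $x_j'<x_j\le x_i<x_i'$, and strict convexity gives $\sigma_j<\sigma_i$. Choose $\sigma$ strictly between the slopes of the falling entries and those of the rising ones. Since $\mathbf x$ and $\mathbf x'$ have the same sum,

$$G(\mathbf x')-G(\mathbf x)=\sum_{i:\,x_i'\ne x_i}(\sigma_i-\sigma)(x_i'-x_i)>0.\qquad∎$$

**Lemma 3.** Let $f$ be linear, $\mathbf x\in X$, and $\mathbf p,\mathbf q\in P$ with $G(\mathbf p)<b<G(\mathbf q)$. If $f(\mathbf p)\ge f(\mathbf x)$ and $f(\mathbf q)\ge f(\mathbf x)$, and at least one of these inequalities is strict, then $\mathbf x$ does not maximize $f$ on $X$.

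*Proof.* The open segment between $\mathbf p$ and $\mathbf q$ lies in $P$, and $f>f(\mathbf x)$ on it. By the intermediate value theorem it meets $X$. This also holds when $G(\mathbf q)=+\infty$. ∎

## 2. Maximizers and Minimizers

The three theorems below cover all pairs $1\le k\le l\le n$. Some of their parts pass a problem on to Theorem 6, for $X$ or for a space $\tilde X$ of shorter tuples.

**Theorem 4** (maximizers). For $1\le k\le l\le n-1$ put

$$U=\{\mathbf x\in X: x_1=\dots=x_l=M\},\qquad V=\{(\xi\mathbf 1_l,\eta\mathbf 1_{n-l})\in X:\xi,\eta\in\mathbb R\},$$
$$W=\{\mathbf x\in X: x_{l+1}=\dots=x_n=m\}.$$

o. $\operatorname{maximizer}(S^{1n})=X$.

a. $\emptyset\ne\operatorname{maximizer}(S^{kl})\subseteq U\cup V\cup W$. Any two of $U,V,W$ that are nonempty consist of one and the same point.

b. If $U\ne\emptyset$, then $\operatorname{maximizer}(S^{kl})=U$.

c. If $V\ne\emptyset$, then $V$ is a single point and $\operatorname{maximizer}(S^{kl})=V$.

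d. If $W\ne\emptyset$, put $\tilde X=X(m,M,a-(n-l)m,b-(n-l)g(m);l;g)$. Then

$$\operatorname{maximizer}(S^{kl})=\{(\tilde{\mathbf x},m\mathbf 1_{n-l}):\tilde{\mathbf x}\in\operatorname{minimizer}(S^{1,k-1}|\tilde X)\}.$$

e. $\operatorname{maximizer}(S^{kn})=\operatorname{minimizer}(S^{1,k-1})$ for every $2\le k\le n$.

*Proof.* Parts (o) and (e) hold because $S^{1n}=a$ on $X$.

a. Maximizers exist by Lemma 1. Given $\mathbf x\in X\setminus(U\cup V\cup W)$, we construct $\mathbf p$ and $\mathbf q$ for Lemma 3.

Let $\mathbf p=(\xi\mathbf 1_l,\eta\mathbf 1_{n-l})\in P$, where $\xi$ is the mean of the first $l$ entries of $\mathbf x$ and $\eta$ is the mean of the others. Since $\mathbf x\notin V$, Jensen's inequality gives $G(\mathbf p)<b$. Since $\mathbf x$ is decreasing, the mean of $x_k,\dots,x_l$ is at most $\xi$, so $S^{kl}(\mathbf p)\ge S^{kl}(\mathbf x)$.

As $\mathbf x\notin U\cup W$, we have $x_l<M$ and $x_{l+1}>m$. Add $\delta>0$ to those of $x_1,\dots,x_l$ that are below $M$. Subtract $\delta'>0$ from those of $x_{l+1},\dots,x_n$ that are above $m$, choosing $\delta'$ to preserve the sum. For small $\delta$ the result $\mathbf q$ lies in $P$ and is a spread of $\mathbf x$, so $G(\mathbf q)>b$. Also $S^{kl}(\mathbf q)>S^{kl}(\mathbf x)$, because $x_l$ has risen and no earlier entry has fallen. By Lemma 3, $\mathbf x$ is not a maximizer.

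Now take $\mathbf u\in U$, $\mathbf v\in V$, $\mathbf w\in W$, whichever exist. The entries of $\mathbf u-\mathbf v$ are nonnegative up to position $l$ and decreasing afterwards. Those of $\mathbf w-\mathbf v$ are decreasing up to position $l$ and nonpositive afterwards. So $\mathbf u$ and $\mathbf w$ are spreads of $\mathbf v$, and equal it by Lemma 2. Finally $\mathbf u\ge\mathbf w$ entrywise and their sums agree, so $\mathbf u=\mathbf w$.

b–d. By (a), any one of $U,V,W$ that is nonempty contains all maximizers. On $U$ the function $S^{kl}$ is constant. Of two points of $V$, one is a spread of the other, so $V$ has at most one point. The set $W$ consists of the points $(\tilde{\mathbf x},m\mathbf 1_{n-l})$ with $\tilde{\mathbf x}\in\tilde X$, and on it $S^{kl}+S^{1,k-1}$ is constant. ∎

**Theorem 5** (minimizers). For $2\le k\le l\le n-1$ put

$$U=\{\mathbf x\in X: x_1=\dots=x_{k-1}=M\},\qquad V=\{(\xi\mathbf 1_{k-1},\eta\mathbf 1_{n-k+1})\in X:\xi,\eta\in\mathbb R\},$$
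$$W=\{\mathbf x\in X: x_k=\dots=x_n=m\}.$$

o. $\operatorname{minimizer}(S^{1n})=X$.

a. $\emptyset\ne\operatorname{minimizer}(S^{kl})\subseteq U\cup V\cup W$. Any two of $U,V,W$ that are nonempty consist of one and the same point.

b. If $U\ne\emptyset$, put $\tilde X=X(m,M,a-(k-1)M,b-(k-1)g(M);n-k+1;g)$. Then

$$\operatorname{minimizer}(S^{kl})=\{(M\mathbf 1_{k-1},\tilde{\mathbf x}):\tilde{\mathbf x}\in\operatorname{maximizer}(S^{l-k+2,\,n-k+1}|\tilde X)\}.$$

c. If $V\ne\emptyset$, then $V$ is a single point and $\operatorname{minimizer}(S^{kl})=V$.

d. If $W\ne\emptyset$, then $\operatorname{minimizer}(S^{kl})=W$.

e. $\operatorname{minimizer}(S^{kn})=\operatorname{maximizer}(S^{1,k-1})$ for every $2\le k\le n$.

*Proof.* Parts (o) and (e) are again immediate. The *reflection* $\mathbf x\mapsto\mathbf x^*=(-x_n,\dots,-x_1)$ maps $X$ onto $X(-M,-m,-a,b;n;g^*)$, where $g^*(t)=g(-t)$, and

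$$S^{kl}(\mathbf x)=-S^{n+1-l,\,n+1-k}(\mathbf x^*).$$

It carries the present $U,V,W$ to the sets $W,V,U$ of Theorem 4 for the pair $(n+1-l,\,n+1-k)$. So (a)–(d) are Theorem 4a, d, c, b for the reflected space. ∎

It remains to minimize $S^{1l}$. For $0\le r\le n-1$ let $A_r$ be the set of points of $X$ of the form

$$(M\mathbf 1_r,\ y\mathbf 1_s,\ z,\ m\mathbf 1_t),\qquad s,t\ge0,\quad M\ge y\ge z\ge m.$$

For $0\le t\le n-1$ let $B_t$ be the set of points of $X$ of the form

$$(M\mathbf 1_r,\ z,\ y\mathbf 1_s,\ m\mathbf 1_t),\qquad r,s\ge0,\quad M\ge z\ge y\ge m.$$

Let $E$ be the union of all the $A_r$ and $B_t$. To compute $E$, solve

$$rM+sy+z+tm=a,\qquad rg(M)+sg(y)+g(z)+tg(m)=b$$

for $y,z$, for each triple with $r+s+t=n-1$, and keep the resulting tuples that lie in $P$. Terms with coefficient $0$ are omitted. We take $r=0$ if $M$ is infinite and $t=0$ if $m$ is infinite.

**Theorem 6** (minimizers of initial sums). Let $1\le l\le n-1$.

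a. Each $A_r$ and each $B_t$ has at most one point. Hence $|E|\le2n$.

b. The set $\operatorname{minimizer}(S^{1l})$ consists of those points of $E$ at which $S^{1l}$ is least. In particular it is finite and nonempty, and its points have the form $(M\mathbf 1_r,x,y\mathbf 1_s,z,m\mathbf 1_t)$.

c. If $(m,M)=(-\infty,+\infty)$, then $X$ has exactly one point $\mathbf v=(\xi\mathbf 1_{n-1},\eta)$ and exactly one point $\mathbf v'=(\xi',\eta'\mathbf 1_{n-1})$. With $\varepsilon=\operatorname{sgn}(\xi'+(l-1)\eta'-l\xi)$,

$$\operatorname{minimizer}(S^{1l})=\begin{cases}\{\mathbf v\}&\text{if }\varepsilon=+1,\\ \{\mathbf v,\mathbf v'\}&\text{if }\varepsilon=0,\\ \{\mathbf v'\}&\text{if }\varepsilon=-1.\end{cases}$$

*Proof.* a. Let $\mathbf x,\mathbf x'\in A_r$ have parameters $y,s$ and $y',s'$, with $y\le y'$. Their first $r$ entries agree. For $r<i\le r+s'$ we have $x_i'=y'\ge y\ge x_i$, and for $i>r+s'+1$ we have $x_i'=m\le x_i$. So $\mathbf x'$ is a spread of $\mathbf x$, and $\mathbf x'=\mathbf x$ by Lemma 2. Reflection gives the statement for $B_t$.

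b. Minimizers exist by Lemma 1, so it suffices to show that each minimizer $\mathbf x$ lies in $E$. A constant $\mathbf x$ lies in $A_0$. Otherwise $\mathbf p=\frac an\mathbf 1_n\in P$ satisfies $G(\mathbf p)<b$ by Jensen's inequality, and $S^{1l}(\mathbf p)<S^{1l}(\mathbf x)$. Lemma 3 with $f=-S^{1l}$ then shows that

$$\text{no }\mathbf q\in P\text{ has both }S^{1l}(\mathbf q)=S^{1l}(\mathbf x)\text{ and }G(\mathbf q)>b.\tag{$*$}$$

Put $x_0=M$ and $x_{n+1}=m$, and call $i\in\{0,\dots,n\}$ a *descent* if $x_i>x_{i+1}$.

*Claim 1. There are at most three descents.*

Suppose $i_1<i_2<i_3<i_4$ are descents. Consider the vectors that are constant on each of the three index ranges $i_\nu<i\le i_{\nu+1}$ and vanish elsewhere. They form a space of dimension three, which therefore contains some $\mathbf h\ne\mathbf 0$ with $S^{1n}(\mathbf h)=S^{1l}(\mathbf h)=0$. If $\mathbf h$ is scaled to be small, both $\mathbf x\pm\mathbf h$ lie in $P$. Strict convexity gives $G(\mathbf x+\mathbf h)+G(\mathbf x-\mathbf h)>2b$, so one of these two points contradicts $(*)$.

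*Claim 2. If $i<j$ are descents with $j\le l$ or $i\ge l$, then $j=i+1$.*

Otherwise $i+1<j$. Raise $x_{i+1}$ and lower $x_j$ by the same small amount. The result lies in $P$ and is a spread of $\mathbf x$, so $G$ increases. The two positions are both at most $l$ or both greater than $l$, so $S^{1l}$ is unchanged. This contradicts $(*)$.

By Claim 1, the entries of $\mathbf x$ strictly between $m$ and $M$ take at most two values. If they take two, there are three descents $i<i'<i''$. Claim 2 gives $i'=i+1$ when $i'\le l$, and $i''=i'+1$ when $i'\ge l$. So one of the two values occurs only once. In all cases $\mathbf x\in E$.

c. Here $E=A_0\cup B_0$, and $A_0,B_0$ are the sets $V$ of Theorem 4 for the indices $n-1$ and $1$. The corresponding sets $U,W$ are empty, so $A_0$ and $B_0$ are single points by Theorem 4a, c. Now apply (b), noting that $S^{1l}(\mathbf v)=l\xi$ and $S^{1l}(\mathbf v')=\xi'+(l-1)\eta'$. ∎

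## 3. Applications to Eigenvalues

Let $C$ be an $n\times n$ matrix with real eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Put $\mu=\frac1n\operatorname{trace}C$ and $\sigma=(\frac1n\operatorname{trace}C^2-\mu^2)^{1/2}$. With $g(t)=t^2$ and $(m,M)=(-\infty,+\infty)$, the point of $V$ in Theorem 4 has

$$\xi=\mu+\sigma\sqrt{\frac{n-l}{l}},\qquad \eta=\mu-\sigma\sqrt{\frac{l}{n-l}}.$$

Theorems 4c, 5c and 6c thus return the known sharp bounds (see [WS])

$$\mu-\sigma\sqrt{\frac{k-1}{n-k+1}}\le\frac{\lambda_k+\dots+\lambda_l}{l-k+1}\le\mu+\sigma\sqrt{\frac{n-l}{l}}\qquad(2\le k\le l\le n-1),$$

$$\lambda_1+\dots+\lambda_l\ge l\mu+\frac{\sigma\min\{l,n-l\}}{\sqrt{n-1}}\qquad(1\le l\le n-1).$$

For an example with finite $m$, take the data of [KMPV, Problem 3]: four nonnegative eigenvalues, $\operatorname{trace}C=22$ and $\operatorname{trace}C^3=1201$. Then $E$ has three points, approximately

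$$(7.705,\,7.705,\,6.591,\,0),\quad(8.064,\,6.968,\,6.968,\,0),\quad(10.036,\,3.988,\,3.988,\,3.988).$$

This one list serves for every $l$. It gives $\lambda_1\ge7.70$, $\lambda_1+\lambda_2\ge14.02$ and $\lambda_1+\lambda_2+\lambda_3\ge18.01$.

## 4. Notes and Concluding Remarks

a. Continuity of $g$ as a map into $]-\infty,+\infty]$ is also a standing assumption of [KMPV]. The further conditions imposed there (differentiability, an open domain, unboundedness) were not needed. In their Theorem 8d the subtuple $\mathbf x(1:k-1)$ has to be read as $\mathbf x(1:l)$, since $\tilde X$ consists of $l$-tuples. Theorem 4d is stated accordingly.

b. In [KMPV] the sign $\varepsilon$ is written as $\operatorname{sgn}\big(1-l+\frac{\xi'-\xi}{\xi-\eta'}\big)$. Unless $X=\{\frac an\mathbf 1_n\}$, we have $\xi>\frac an>\eta'$, and multiplication by $\xi-\eta'$ shows that the two expressions agree. The one in Theorem 6c also covers the excluded case.

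c. The algorithm in their Theorem 9f first minimizes on each arc of points $(M\mathbf 1_r,x,y\mathbf 1_s,z,m\mathbf 1_t)\in X$ and then compares the results. The points it selects are ends of these arcs, where one of the inequalities $M\ge x\ge y\ge z\ge m$ is an equality. All such points belong to $E$. Theorem 6b makes the final comparison directly, so no analysis of the arcs is required.
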